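# The Triangle Inequality Is Undecidable for a Class of Distances Between Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent high-dimensional estimators are available for a family of "distances" between covariance matrices, namely finite sums of traces of a function of one matrix times a function of the other. This paper asks which members of the family are squared metrics in every dimension. Every candidate is a sum of squared Frobenius distances with signs. Negative signs do not rule out the triangle inequality: we give a sharp condition for it in a subfamily that has the invariances of the log-Euclidean distance. In general, however, no effective criterion exists. We prove that the question is undecidable, even for polynomial or rational functions with integer coefficients and a single negative square. We also construct, for every $k\ge2$, a distance whose triangle inequality first fails in dimension exactly $k$. The main tool converts any strict linear inequality for the pairwise correlations of three quantum measurements into a triangle inequality.

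## I. Introduction

Many clustering and classification methods describe a data set by its covariance matrix, and therefore need a way to compare two $M\times M$ covariance matrices $R_1,R_2$. Pereira, Mestre and Gregoratti [1] derived consistent estimators and a central limit theorem for the family

$$
d_M(R_1,R_2)=\sum_{l=1}^{L}\frac1M\operatorname{tr}\big[f_1^{(l)}(R_1)f_2^{(l)}(R_2)\big], \tag{1}
$$

when $M$ grows in proportion to the sample sizes. The family contains the squared Euclidean and log-Euclidean [2] distances and the symmetrized Kullback–Leibler (KL) divergence. A footnote in [1] observes that some choices of functions may violate the axioms of a distance, and leaves the matter aside.

We ask how the valid choices can be recognized. The answer matters whenever an algorithm prunes a search or bounds a clustering cost through the triangle inequality. Large dimensions offer no protection: (1) is unchanged when each $R_j$ is replaced by $R_j\otimes I$, so a violation persists with the same margin as $M\to\infty$. The relevant property is therefore that $\sqrt{d_M}$ be a metric for all $M$.

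Such questions have been studied for other families of divergences. Sra [3] proved the metric property for the square root of the S-divergence, and Virosztek [4] for that of the quantum Jensen–Shannon divergence. Sra [5] gave sufficient conditions for Jensen divergences and asked for necessary and sufficient ones. Recent contributions include [6]–[8], the last of which exhibits divergences whose square roots are metrics on commuting matrices but not on all $2\times2$ matrices. For (1), one might hope for an analogue of Loewner's theory of matrix monotone functions. There the classes decrease strictly with the dimension [9], but their intersection has a simple integral representation.

We show that only the first half of this analogy holds. The classes of metrics in (1) decrease strictly at every dimension, and membership in their intersection is equivalent to the halting problem.

The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen [10]. It is known to imply undecidability of trace optimization problems in an unbounded number of matrices [11]. Nonlinear inequalities among the traces of powers of one matrix are also undecidable [12]. Neither result applies directly here. A triangle inequality has only three matrices, each trace involves only two of them, and the same formula must serve for all three pairs and for a continuum of eigenvalues. (For three binary measurements, the pairwise traces even have an explicit description [13].) Our contribution consists of two constructions that overcome these restrictions. They borrow two known devices: encoding problems by sums of projections, as in [14], and enforcing a linear relation among projections through second moments, as in [15].

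## II. Family of Distances and Statement of the Problem

We consider real symmetric or complex Hermitian matrices with eigenvalues in an interval $J\subset(0,\infty)$. The Frobenius, Schatten-4 and spectral norms are denoted by $\|\cdot\|$, $\|\cdot\|_4$ and $\|\cdot\|_{\rm op}$. If $R_j$ has eigenvalues $\gamma_m^{(j)}$ and orthonormal eigenvectors $v_m^{(j)}$, then

$$
d_M(R_1,R_2)=\frac1M\sum_{m,n}\varphi\big(\gamma_m^{(1)},\gamma_n^{(2)}\big)\,\big|\langle v_m^{(1)},v_n^{(2)}\rangle\big|^2, \tag{2}
$$

where $\varphi(x,y)=\sum_l f_1^{(l)}(x)f_2^{(l)}(y)$.

A squared metric must have a real symmetric kernel $\varphi$ that vanishes on the diagonal. For such a kernel, fix $x_0\in J$ and expand the symmetric finite-rank kernel $[\varphi(x,x_0)+\varphi(x_0,y)-\varphi(x,y)]/2$ as $\sum_{j,k}G_{jk}g_j(x)g_k(y)$, with real functions $g_j$ and a real symmetric matrix $G$. Then (1) becomes

$$
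d^G_M(R_1,R_2)=\frac1M\sum_{j,k=1}^{D}G_{jk}\operatorname{tr}\big[(g_j(R_1)-g_j(R_2))(g_k(R_1)-g_k(R_2))\big]. \tag{3}
$$

Conversely, (3) is always of the form (1). Diagonalizing $G$ writes it as a signed sum of squared Frobenius distances.

We say that $d^G$ is a *metric of order $M$* if $d_M^G$ is the square of a metric, and a *dimension-free metric* if this holds for all $M$. Order $M+1$ implies order $M$, by appending a common eigenvalue. The dimension-free property is the same over $\mathbb R$ and $\mathbb C$, because the real $2M\times2M$ representation of complex matrices preserves (3).

The results of Section IV hold under the following restrictions.

**(As1)** We have $g_j=u^j$, where $u:J\to[-1,1]$ is a fixed injective function whose range contains $(-1,1)$.

**(As2)** The matrix $G$ has integer entries and at most one negative eigenvalue. Its size $D$ is arbitrary.

Two choices of $u$ are of particular interest. If $J$ is compact, however short, an affine $u$ makes all the functions in (1) polynomials. If $J=(0,\infty)$, the choice $u(x)=(x-1)/(x+1)$ gives rational functions with their only pole at $-1$. The first choice satisfies the analyticity assumption of [1] in both sampling regimes, and the second in the oversampled regime.

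Our objectives are as follows.

A. Find out whether a metric of the form (3) must be a sum of squares, or can be recognized from scalars.

B. Find out whether some finite dimension suffices to test the triangle inequality.

C. Determine whether any algorithm recognizes the dimension-free metrics.

## III. A Second-Difference Criterion

Given Hermitian matrices $A,B,C$ and $t\in(0,1)$, define

$$
\Delta[f]=(1-t)f(A)+tf(C)-f(B),\qquad
\mathcal Q_G=\sum_{j,k}G_{jk}\operatorname{tr}\big(\Delta[g_j]\Delta[g_k]\big).
$$

**Lemma 1.** *The function $d_M^G$ is nonnegative and its square root satisfies the triangle inequality if and only if $\mathcal Q_G\ge0$ for all $t$ and all $A,B,C$ of size $M$ with eigenvalues in $J$.*

*Proof.* Expanding the quadratic form gives

$$
\mathcal Q_G/M=(1-t)\,d^G_M(A,B)+t\,d^G_M(B,C)-t(1-t)\,d^G_M(A,C).
$$

The case $C=A$ expresses nonnegativity. The rest follows from $\inf_t[\alpha/t+\beta/(1-t)]=(\sqrt\alpha+\sqrt\beta)^2$ for $\alpha,\beta\ge0$. ∎

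### A. Particularization to the classical distances

If $G\succeq0$, the criterion holds. This covers the Euclidean and log-Euclidean distances. For the symmetrized KL divergence, $\mathcal Q_G=-\frac12\operatorname{tr}(\Delta[x]\Delta[x^{-1}])$. This is negative for scalars when $t=1/2$ and $B$ lies strictly between the harmonic and arithmetic means of $A$ and $C$.

### B. Particularization to perturbations of the log-Euclidean distance

Let $J=(0,\infty)$, $\beta>0$ and $a_2,\dots,a_n\ge0$. With $R^{\mathrm ik}=\exp(\mathrm ik\log R)$, consider

$$
M d_M=\beta\|\log R_1-\log R_2\|^2+\|R_1^{\mathrm i}-R_2^{\mathrm i}\|^2-\sum_{k=2}^na_k\|R_1^{\mathrm ik}-R_2^{\mathrm ik}\|^2. \tag{4}
$$

Separating real and imaginary parts puts (4) in the form (3). It is invariant under simultaneous unitary conjugation, dilation and inversion of $R_1,R_2$.

**Proposition 1.** *The distance (4) is a dimension-free metric if and only if $\sum_k k^4a_k\le1$. If some $a_k>0$, then $\sqrt{d_M}$ has no isometric embedding in a Hilbert space, and $\exp(-\lambda d_M)$ fails to be a positive definite kernel for every sufficiently small $\lambda>0$.*

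*Proof.* See Appendix B. ∎

### C. A distance that passes every commutative test

Let $J=[e^{-2},e^2]$ and $\varphi(x,y)=s^2-\varepsilon s^{2k}$, where $s=|\log x-\log y|$ and $k\ge2$. For small $\varepsilon>0$, the function $\rho(s)=(s^2-\varepsilon s^{2k})^{1/2}$ increases on $[0,4]$ and $\rho(s)/s$ decreases. Hence $\sqrt{d_M}$ is a metric on scalars, and so on every commuting family. Now take

$$
\log A=\begin{pmatrix}0&1&0\\1&0&0\\0&0&2\end{pmatrix},\quad
\log C=\begin{pmatrix}-2&0&0\\0&0&1\\0&1&0\end{pmatrix},\quad
\log B=\frac{\log A+\log C}2 .
$$

Let $\psi$ denote (2) with kernel $s^{2k}$. The eigenvectors for the eigenvalue $2$ of $\log A$ and the eigenvalue $-2$ of $\log C$ are orthogonal, so $\psi(A,C)\le3^{2k}$. The matrix $\log B$ has the eigenvalue $-\sqrt{3/2}$, with an eigenvector whose last entry is nonzero. Thus $\psi(A,B)$ is at least a fixed positive multiple of $(2+\sqrt{3/2})^{2k}$. For large $k$ and $t=1/2$,

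$$
\mathcal Q_G/M=-\tfrac{\varepsilon}{4}\big[2\psi(A,B)+2\psi(B,C)-\psi(A,C)\big]<0 .
$$

## IV. Undecidability of the Triangle Inequality

The dimension-free metrics thus lie strictly between the sums of squares and the scalar metrics. Our main result shows that they have no effective description.

**Theorem 1.** *Fix $u$ as in* **(As1)**. *Let $\mathcal M$ be the set of matrices $G$ satisfying* **(As2)** *for which $d^G$ is a dimension-free metric. Then $\mathcal M$ is not recursively enumerable, and its membership problem is Turing equivalent to the halting problem.*

**Theorem 2.** *Fix $u$ as in* **(As1)**. *For every $k\ge2$ there is a matrix $G$ satisfying* **(As2)** *such that $d^G$ is a metric of order $k-1$ over $\mathbb C$, but not of order $k$ over $\mathbb R$.*

Both theorems are proved in Section IV-C. From now on we replace each covariance matrix $R$ by $u(R)$. Thus $A,B,C$ have eigenvalues in $u(J)\subset[-1,1]$, and $g_j(\xi)=\xi^j$.

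### A. From correlation inequalities to distances

Let $p(\xi)=\cos(2n\arccos\xi)$ be the Chebyshev polynomial of degree $2n$. Let $X_+,X_0,X_-$ be the subsets of $[-1,1]$ where $p$ equals $1,0,-1$, respectively. Their union $X$ consists of $4n+1$ algebraic numbers, which we call nodes. Each of the three sets has at least $n-1$ nodes in $(-1,1)$.

A *tracial algebra* $(\mathcal A,\tau)$ is a von Neumann algebra with a faithful normal tracial state. Matrix algebras carry their normalized trace. A *triple* is a family $(N_x)_{x\in X}$ of positive elements whose sum over each of $X_+,X_0,X_-$ is the identity. It is *sharp* if every $N_x$ is a projection and $N_1=N_{-1}=0$. Its Gram matrix $\Gamma_{xy}=\tau(N_xN_y)$ lies in the simplex

$$
\Sigma=\Big\{\Gamma=\Gamma^T:\ \Gamma_{xy}\ge0,\ \sum_{x,y}\Gamma_{xy}=9\Big\}.
$$

For $m\in\mathbb N\cup\{\infty\}$, let $\mathcal K_m$ be the closed convex hull of the Gram matrices of triples of complex matrices of finite size at most $m$. We write $\langle W,\Gamma\rangle=\sum_{x,y}W_{xy}\Gamma_{xy}$.

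Let $\ell_x$ be the polynomial of degree at most $4n$ that vanishes on $X\setminus\{x\}$, with $\ell_x(x)=2$ for $x\in X_\pm$ and $\ell_x(x)=-1$ for $x\in X_0$. Put

$$
S=\|\Delta[p^2]\|,\qquad
E^2=\sum_{j=1,3,5}\|\Delta[p^j]\|^2+\sum_{j=4,6}\|\Delta[p^j-p^2]\|^2 .
$$

For a real symmetric matrix $W$ indexed by $X$ and numbers $K>2\|W\|_{\rm op}$ and $\Lambda>0$, define $G=G(W,K,\Lambda)$ by expanding the following expression in the monomials $\xi,\dots,\xi^{12n}$ and using $\Delta[1]=0$:

$$
\mathcal Q_G=\sum_{x,y}(W+KI)_{xy}\operatorname{tr}\big(\Delta[\ell_x]\Delta[\ell_y]\big)+\Lambda E^2-3KS^2+\|\Delta[\xi]\|^2. \tag{5}
$$

This $G$ is a positive semidefinite matrix minus one of rank one, so it has at most one negative eigenvalue.

**Proposition 2.** *Let $K>2\|W\|_{\rm op}$ and $G=G(W,K,\Lambda)$.*

*(a) If $\langle W,\Gamma\rangle>0$ on $\mathcal K_m$, there is $\Lambda_0$ such that, for all $\Lambda\ge\Lambda_0$, $d^G$ is a metric over $\mathbb C$ of every finite order $M\le m$.*

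*(b) If a sharp triple of real (respectively complex) $M\times M$ matrices has $\langle W,\Gamma\rangle<-4$, then $d^G$ is not a metric of order $M$ over $\mathbb R$ (respectively $\mathbb C$), for any $\Lambda$.*

*Proof.* See Appendix C. ∎

*Remark 1.* The difficulty in (a) is that $\Lambda_0$ cannot depend on $M$ when $m=\infty$. A violation might be carried by a vanishing fraction of the dimensions, or by many tiny rotations. Compactness in the normalized trace detects neither, so the proof measures all errors relative to $S$.

To obtain integer coefficients, call $(W,K)$ *admissible* if $K>2\|W\|_{\rm op}$ is an integer and the polynomial $\sum_{x,y}(W+KI)_{xy}\ell_x(\xi)\ell_y(\xi')$ has rational coefficients. For integer $\Lambda$, the matrix $G$ is then rational. We tacitly clear its denominators, so that it satisfies **(As2)**.

The $\ell_x$ have algebraic coefficients and form a basis of the polynomials of degree at most $4n$. Therefore the admissible pairs can be effectively listed, their entries are algebraic, and the admissible $W$ are dense in $\{\|W\|_{\rm op}<K/2\}$ for each positive integer $K$.

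**Lemma 2.** *If $\mathcal C\subset\Sigma$ is compact, convex and disjoint from $\mathcal K_m$, there is an admissible $(W,K)$ with $\langle W,\Gamma\rangle>0$ on $\mathcal K_m$ and $\langle W,\Gamma\rangle<-4$ on $\mathcal C$.*

*Proof.* Choose an affine function that is positive on $\mathcal K_m$ and negative on $\mathcal C$. On $\Sigma$ it agrees with a linear function, since the entries sum to $9$. After rescaling, both required inequalities hold. They are open conditions on $W$, so we may take $K$ large and use density. ∎

### B. What three measurements can express

**Proposition 3.** *(a) For every $k\ge2$ there are $n$ and a sharp triple of real $k\times k$ matrices whose Gram matrix is not in $\mathcal K_{k-1}$.*

*(b) There is an algorithm that maps a Turing machine to an integer $n$ and a possibly empty polytope $\mathcal C\subset\Sigma$, given by linear constraints with real algebraic coefficients, with the following properties. If the machine halts, $\mathcal C$ contains the Gram matrix of a sharp triple of matrices. Otherwise $\mathcal C\cap\mathcal K_\infty=\emptyset$.*

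*Proof.* See Appendix D. ∎

### C. Proof of the main results

*Proof of Theorem 2.* Apply Lemma 2 with $m=k-1$ to the single Gram matrix of Proposition 3(a). Then apply both parts of Proposition 2 with a large integer $\Lambda$. ∎

*Proof of Theorem 1.* For fixed $G$ and $M$, being a metric of order $M$ is a first-order statement about real numbers. It is therefore decidable by Tarski's theorem [16]. Testing $M=1,2,\dots$ shows that the complement of $\mathcal M$ is recursively enumerable, so a halting oracle decides $\mathcal M$.

Given a Turing machine, compute $n$ and $\mathcal C$ as in Proposition 3(b). We claim that the machine runs forever if and only if there are an admissible $(W,K)$ and an integer $\Lambda\ge1$ such that

$$
\langle W,\Gamma\rangle<-4\ \text{ for all }\Gamma\in\mathcal C,\qquad\text{and}\qquad G(W,K,\Lambda)\in\mathcal M. \tag{6}
$$

If it runs forever, Lemma 2 and Proposition 2(a) with $m=\infty$ supply these parameters. If it halts, Proposition 2(b) shows that the two conditions in (6) are incompatible.

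The first condition in (6) is decidable. If $\mathcal M$ were recursively enumerable, the set of non-halting machines would be too, which is false. Finally, with an oracle for $\mathcal M$ we can decide halting by running the machine and the search for (6) in parallel. ∎

**Corollary 1.** *There is no computable function $M(G)$ such that, under* **(As1)**–**(As2)**, *every metric $d^G$ of order $M(G)$ is dimension-free. Moreover, if ZFC is consistent and $u(x)=(x-1)/(x+1)$, some $d^G$ is a dimension-free metric but cannot be proved in ZFC to be one.*

*Proof.* Such a function, combined with Tarski's algorithm, would decide $\mathcal M$. For the second claim, ZFC refutes every false statement "$G\in\mathcal M$" by a finite computation. If it is consistent, the provable instances therefore form a recursively enumerable subset of $\mathcal M$, which must be proper. ∎

## V. Conclusion

Every analytic member of the family (1) that meets the assumptions of [1] can be estimated by one formula, yet no algorithm identifies the members that are squared metrics. No sound system of checkable certificates covers all of them, and no computable test dimension suffices. Structured subfamilies can still have exact criteria, as Proposition 1 shows. Our constructions use an unbounded number of terms and give no uniform lower bound on the size of a violation. We do not know whether the problem remains undecidable for bounded $L$, or for dilation-invariant distances.

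## Appendix A: Auxiliary Lemmas

Write $\delta[f]=\sqrt{t(1-t)}\,(f(A)-f(C))$.

**Lemma 3.** *For scalar functions $f,g$,*

$$
\Delta[fg]=\delta[f]\delta[g]+\Delta[f]\,g(B)+\big(f(B)+\Delta[f]\big)\Delta[g]. \tag{7}
$$

*Proof.* Let $\bar f=(1-t)f(A)+tf(C)=f(B)+\Delta[f]$. Direct expansion gives $\overline{fg}=\bar f\,\bar g+\delta[f]\delta[g]$. Subtract $f(B)g(B)$. ∎

**Lemma 4.** *For finite $m$, every point of $\mathcal K_m$ is the Gram matrix of a triple in a finite direct sum of matrix algebras of sizes at most $m$, with a faithful tracial state. Every point of $\mathcal K_\infty$ is the Gram matrix of a triple in a tracial ultraproduct of matrix algebras.*

*Proof.* For finite $m$ the set of Gram matrices is compact, so its convex hull is closed. Convex combinations are realized by weighted traces on direct sums. For $m=\infty$, block diagonal sums with multiplicities realize all rational convex combinations in single matrix algebras. Each point is thus a limit of Gram matrices of matrix triples, and we take their ultraproduct. ∎

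For the next lemma, let $b_1,\dots,b_k$ be distinct real numbers. Let $\mathbf e_y$ be the coordinate vectors and $\mathbf 1$ the vector of ones, and set $C_0=\operatorname{diag}(b_y)+\mathbf 1\mathbf 1^T/k$. The eigenvalues $c_1,\dots,c_k$ of $C_0$ are simple, differ from all the $b_y$, and solve the secular equation [17]

$$
\frac1k\sum_y\frac1{c_z-b_y}=1. \tag{8}
$$

**Lemma 5.** *Let $P_0,Q_1,\dots,Q_k,F_1,\dots,F_k$ be projections of trace $1/k$ in a tracial algebra $\mathcal A$, with $\sum_yQ_y=\sum_zF_z=1$ and*

$$
\sum_zc_zF_z=\sum_yb_yQ_y+P_0. \tag{9}
$$

*Then there is an isomorphism $\mathcal A\cong\mathbb C^{k\times k}\otimes\mathcal N$ under which $Q_y=\mathbf e_y\mathbf e_y^T\otimes1$, $P_0=(\mathbf 1\mathbf 1^T/k)\otimes1$, and the $F_z$ are the spectral projections of $C_0\otimes1$.*

*Proof.* Put $H=\sum_yb_yQ_y$. Multiplying (9) on the right by $F_z$ gives

$$
F_z=(c_z-H)^{-1}P_0F_z .
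$$

Hence $P_0F_z$ has right support $F_z$. Its left support therefore has trace $1/k$. Since that support lies under $P_0$, it equals $P_0$. The displayed identity also gives $[P_0-P_0(c_z-H)^{-1}P_0]\,P_0F_z=0$. Consequently

$$
\sum_y\frac{P_0Q_yP_0}{c_z-b_y}=P_0\qquad(z=1,\dots,k).
$$

The Cauchy matrix $[1/(c_z-b_y)]$ is invertible, so comparison with (8) yields $P_0Q_yP_0=P_0/k$.

The elements $V_y=\sqrt k\,Q_yP_0$ thus satisfy $V_y^*V_y=P_0$ and $V_y^*V_{y'}=0$ for $y\ne y'$. Also $V_yV_y^*=Q_y$, because it is a subprojection of $Q_y$ with the same trace. The elements $V_yV_{y'}^*=kQ_yP_0Q_{y'}$ are therefore matrix units whose diagonal sums to $1$. They give the required isomorphism, and their total sum is $kP_0$. The claim about $F_z$ follows from (9). ∎

## Appendix B: Proof of Proposition 1

Let $\chi(x)=x^{\mathrm i}$. For the distance (4),

$$
\mathcal Q_G=\beta\|\Delta[\log]\|^2+\|\Delta[\chi]\|^2-\sum_ka_k\|\Delta[\chi^k]\|^2 .
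$$

The matrices $\chi(A),\chi(B),\chi(C)$ are unitary, and $\bar\chi=\chi(B)+\Delta[\chi]$ is a contraction. Since

$$
\delta[\chi]^*\delta[\chi]=I-\bar\chi^*\bar\chi=-\chi(B)^*\Delta[\chi]-\Delta[\chi]^*\bar\chi,
$$

we have $\|\delta[\chi]\|_4^2\le2\|\Delta[\chi]\|$. Telescoping gives $\|\delta[\chi^k]\|_4\le k\|\delta[\chi]\|_4$. By (7) and Hölder's inequality,

$$
\|\Delta[\chi^{k+1}]\|\le\|\Delta[\chi^k]\|+(2k+1)\|\Delta[\chi]\| ,
$$

and hence $\|\Delta[\chi^k]\|\le k^2\|\Delta[\chi]\|$. If $\sum_kk^4a_k\le1$, it follows that $\mathcal Q_G\ge\beta\|\Delta[\log]\|^2$. Lemma 1 gives the triangle inequality, and the case $C=A$ shows that distinct matrices are at positive distance.

Conversely, the scalars $A=e^{-s}$, $B=1$, $C=e^s$ with $t=1/2$ require $(1-\cos s)^2\ge\sum_ka_k(1-\cos ks)^2$. Letting $s\to0$ gives $\sum_kk^4a_k\le1$.

Finally, suppose $a_k>0$. The functions $1$, $\log x$, $\cos(j\log x)$ and $\sin(j\log x)$, $1\le j\le n$, are linearly independent. Hence there are points $x_r$ and real weights $\omega_r$ such that $\sum_r\omega_rf(x_r)$ equals $1$ for $f(x)=\cos(k\log x)$ and vanishes for the other functions. Then $\sum_r\omega_r=0$ and

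$$
\sum_{r,r'}\omega_r\omega_{r'}\,d_M(x_rI,x_{r'}I)=2a_k>0 .
$$

This violates Schoenberg's condition for squared Hilbert distances [18]. The same quadratic form for $\exp(-\lambda d_M)$ equals $-2a_k\lambda+O(\lambda^2)$. ∎

## Appendix C: Proof of Proposition 2

### A. Structure of nearly degenerate triangles

**Lemma 6.** *Consider a sequence of Hermitian contractions $A,B,C$ of arbitrary sizes and numbers $t\in(0,1)$, with $S>0$ and $E/S\to0$. Write $Y\approx Y'$ if $\|Y-Y'\|/S\to0$, and put $a=p(A)$, $b=p(B)$, $c=p(C)$. Then $t\to1/2$, and there are mutually orthogonal projections $e_+,e_-$ such that, with $e=e_++e_-$,*

$$
\operatorname{tr}e=S^2(1+o(1)),\qquad ae_\pm\approx\pm e_\pm,\qquad be\approx0,\qquad ce_\pm\approx\mp e_\pm .
$$

*Proof.* In this proof only, $\Delta$ and $\delta$ refer to the contractions $a,b,c$. Let $Z=\Delta[\xi^2]$, so that $\|Z\|=S$. The hypothesis says that $\Delta[\xi^j]\approx0$ for $j=1,3,5$, and $\Delta[\xi^j]\approx Z$ for $j=4,6$. The relation $\approx$ is preserved by adjoints and by multiplication with matrices of bounded spectral norm.

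Put $\delta_1=\delta[\xi]$, $\delta_2=\delta[\xi^2]=a\delta_1+\delta_1c$ and $w(\xi)=\xi^3-\xi$. Note that $\|\delta_1\|_{\rm op}\le1$.

*Step 1: $Zw(b)\approx0$.* Identity (7) with $f=g=\xi$ gives $Z\approx\delta_1^2$. Hence $\|\delta_1\|_4$ and $\|\delta_2\|_4$ are $O(\sqrt S)$. With $f=g=w$ it gives $\delta[w]^2\approx0$, because $\Delta[w]\approx0$ and $\Delta[w^2]\approx0$. Thus $\|\delta[w]\|_4=o(\sqrt S)$. With $f=\xi^2$ and $g=w$ it gives $\delta_2\delta[w]+Zw(b)\approx0$. The first term is negligible by Hölder's inequality.

*Step 2: $Zb\approx0$.* Apply (7) with $f=g=1-\xi^2$. Since $\Delta[f]=-Z$ and $\Delta[f^2]\approx-Z$,

$$
Z+\delta_2^2+Z^2\approx Z(I-b^2)+(I-b^2)Z. \tag{10}
$$

Let $\pi$ be the spectral projection of $b$ for $\{|\xi|\ge1/2\}$. Both $(I-b^2)\pi$ and $b(I-\pi)$ equal $w(b)$ times a uniformly bounded function of $b$. By Step 1,

$$
Z(I-b^2)\pi\approx0,\qquad Zb(I-\pi)\approx0 .
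$$

Compressing (10) by $\pi$ now gives $\pi(\delta_1^2+\delta_2^2+Z^2)\pi\approx0$. The three summands are positive semidefinite, so $\|\delta_1\pi\|_4^2=\|\pi\delta_1^2\pi\|=o(S)$. Hölder's inequality yields $Z\pi\approx\delta_1(\delta_1\pi)\approx0$. Therefore $Zb=Z\pi b+Zb(I-\pi)\approx0$.

*Step 3: $Z$ is close to a projection.* Put $Y=\delta_1^2-\delta_1^4$, so that $0\preceq Y\preceq\delta_1^2$ and $\|Y\|=O(S)$. By (10) and Step 2, $\delta_2^2\approx Z-Z^2\approx Y$. Identity (7) with $f=\xi^2$ and $g=\xi$, together with Step 2, gives $\delta_2\delta_1\approx0$. Hence

$$
\|Y\|^2=\operatorname{tr}(\delta_2^2Y)+o(S^2)\le\|\delta_2\delta_1\|^2+o(S^2)=o(S^2).
$$

Let $e_\pm$ be the spectral projection of $\delta_1$ for $\{\pm\xi>1/2\}$. The function $\xi^2-\xi^4$ dominates a positive multiple of $\xi^2$ on $|\xi|\le1/2$, and a positive multiple of $1-|\xi|$ on $1/2<|\xi|\le1$. Thus $Y\approx0$ implies $\delta_1e_\pm\approx\pm e_\pm$ and $Z\approx\delta_1^2\approx e$. In particular, $\operatorname{tr}e=S^2(1+o(1))$ and $be\approx bZ\approx0$.

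*Step 4: the value of $t$.* With $\rho=\sqrt{t/(1-t)}$, we have

$$
a=b+\Delta[\xi]+\rho\,\delta_1,\qquad c=b+\Delta[\xi]-\rho^{-1}\delta_1 .
$$

Thus $ae_\pm\approx\rho\,\delta_1e_\pm$ and $ce_\pm\approx-\rho^{-1}\delta_1e_\pm$. Since $\|ae\|,\|ce\|\le\|e\|$ and $\|\delta_1e\|/\|e\|\to1$, both $\rho$ and $\rho^{-1}$ are at most $1+o(1)$. So $\rho\to1$, and the remaining claims follow. ∎

### B. Proof of part (a)

By compactness, $\langle W,\Gamma\rangle\ge\gamma$ on $\mathcal K_m$ for some $\gamma>0$. Put $Z_x=\Delta[\ell_x]$ and

$$
T=\sum_{x,y}(W+KI)_{xy}\operatorname{tr}(Z_xZ_y)\ge0 .
$$

It suffices to find $\Lambda$ such that $T+\Lambda E^2\ge3KS^2$ for all $t$ and all Hermitian contractions of size at most $m$. Then $\mathcal Q_G\ge\|\Delta[\xi]\|^2$, which gives the triangle inequality by Lemma 1 and definiteness by taking $C=A$.

Suppose that the inequality fails for every $\Lambda=1,2,\dots$. This produces a sequence with

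$$
S>0,\qquad E/S\to0,\qquad T<3KS^2. \tag{11}
$$

Apply Lemma 6, and put $r=\operatorname{tr}e=S^2(1+o(1))$. Eventually $1\le r\le m$.

Let $h$ be a fixed bounded function on $[-1,1]$ that vanishes and is continuous at each node of $X_+$. For every $\eta>0$ there is $C_\eta$ with $|h|^2\le\eta+C_\eta(p-1)^2$. Hence

$$
\|h(A)e_+\|^2\le\eta r+C_\eta\|(a-I)e_+\|^2 ,
$$

and so $h(A)e_+\approx0$. The same reasoning applies with $(A,e_+,X_+)$ replaced by any of $(A,e_-,X_-)$, $(C,e_-,X_+)$, $(C,e_+,X_-)$ and $(B,e,X_0)$.

For each $i\in\{+,0,-\}$, partition $[-1,1]$ according to the nearest node of $X_i$, breaking ties in a fixed way. Let $\chi_x$, $x\in X_i$, be the indicators of the cells. Apply the preceding observation to $\ell_x-\ell_x(x)\chi_x$ on the set $X_i$ containing $x$, and to $\ell_x$ on the other two sets. Since $t\to1/2$, we obtain

$$
Z_xe\approx\chi_x(A)e_\pm+\chi_x(C)e_\mp\quad(x\in X_\pm),\qquad Z_xe\approx\chi_x(B)e\quad(x\in X_0). \tag{12}
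$$

For $x\in X_\pm$ we also have $e_\mp\chi_x(A)e_\pm\approx\frac12e_\mp\ell_x(A)e_\pm\approx0$, and likewise $e_\pm\chi_x(C)e_\mp\approx0$. Consequently $eZ_xe\approx N_x$, where

$$
N_x=e_\pm\chi_x(A)e_\pm+e_\mp\chi_x(C)e_\mp\quad(x\in X_\pm),\qquad N_x=e\chi_x(B)e\quad(x\in X_0).
$$

These matrices form an exact triple on the range of $e$, so their Gram matrix $\Gamma$ belongs to $\mathcal K_m$.

Put $\alpha=\sum_x\|eZ_xe\|^2$ and $\beta=\sum_x\|(I-e)Z_xe\|^2$. In (12), the two summands are orthogonal in the Frobenius inner product, because $e_+e_-=0$. The indicators of each partition sum to one. Therefore

$$
\alpha+\beta=\sum_x\|Z_xe\|^2=3r+o(r).
$$

Now split each $Z_x$ into four blocks using $e$ and $I-e$. The form $T$ is the sum of their four contributions:

- The $(e,e)$ block contributes $r\langle W,\Gamma\rangle+K\alpha+o(r)$.
- The two off-diagonal blocks together contribute at least $2(K-\|W\|_{\rm op})\beta\ge K\beta$.
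- The remaining block contributes a nonnegative amount.

It follows that $T\ge(\gamma+3K+o(1))S^2$, which contradicts (11). ∎

### C. Proof of part (b)

Take $t=1/2$ and

$$
A=\sum_{x\in X_+}xN_x,\qquad B=\sum_{x\in X_0}xN_x,\qquad C=\sum_{x\in X_-}xN_x .
$$

Their eigenvalues lie in $(-1,1)\subset u(J)$. We have $p(A)=I$, $p(B)=0$ and $p(C)=-I$, so $E=0$ and $S^2=M$. Moreover $\Delta[\ell_x]=N_x$, $\sum_x\operatorname{tr}N_x^2=3M$ and $\|\Delta[\xi]\|^2\le4M$. By (5), $\mathcal Q_G\le M(\langle W,\Gamma\rangle+4)<0$. ∎

## Appendix D: Proof of Proposition 3

We write the three measurements of a triple as $(P_\alpha)$, $(Q_y)$ and $(F_z)$. We take $n$ large enough to assign their labels to distinct nodes in $(-1,1)$ from $X_+$, $X_0$ and $X_-$, respectively. The remaining nodes are called unused. With $b_y,c_z$ as in Lemma 5, consider the following equations, all linear in the Gram matrix.

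**(C1)** $\tau(N_x^2)=0$ for unused $x$, and $\sum_{x\in X_i}\tau(N_x^2)=1$ for $i\in\{+,0,-\}$.

**(C2)** $\tau(P_0^2)=\tau(Q_y^2)=\tau(F_z^2)=1/k$ for all $y,z$, and $\tau\big[(\sum_yb_yQ_y+P_0-\sum_zc_zF_z)^2\big]=0$.

Since $N_x-N_x^2\ge0$ and $\tau$ is faithful, a triple satisfying (C1) is sharp. If it also satisfies (C2), Lemma 5 applies.

### A. Proof of part (a)

Take $b_y=y$. Use the triple formed by $\{\mathbf 1\mathbf 1^T/k,\ I-\mathbf 1\mathbf 1^T/k\}$, the coordinate projections and the spectral projections of $C_0$. It satisfies (C1)–(C2). By Lemma 5, every tracial algebra realizing its Gram matrix contains $\mathbb C^{k\times k}$ as a unital subalgebra. A direct sum of matrix algebras of sizes below $k$ does not, and Lemma 4 concludes the proof. ∎

### B. Proof of part (b)

*Step 1: a system of projection equations.* We use the following form of the main theorem of [10]; see Section 1.2 there for the synchronous property.

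> From a Turing machine one can compute a two-player game with finite question and answer sets. If the machine halts on the empty input, the game has a finite-dimensional synchronous strategy that wins with probability one. Otherwise, every finite-dimensional quantum strategy wins with probability at most $1/2$.

Call two question–answer pairs $(q,a)$ and $(q',a')$ *incompatible* if, in one of the two orders, the questions have positive probability and the answers lose. A finite-dimensional synchronous strategy has probabilities $\tau(p_{q,a}p_{q',a'})$, where the $p_{q,a}$ are projections in a finite-dimensional tracial algebra and $\sum_ap_{q,a}=1$ [19, Section 5]. If it always wins, the projections of incompatible pairs have product zero.

Introduce a variable for each pair $(q,a)$ that is not incompatible with itself. For each question, form the set of its variables. For each two distinct incompatible variables, form a set consisting of them and one new variable. This gives a finite set $V$ of variables, covered by subsets $S_1,\dots,S_\kappa$. A *solution* is a family of projections $(p_\alpha)_{\alpha\in V}$ with

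$$
\sum_{\alpha\in S_i}p_\alpha=1\qquad(i=1,\dots,\kappa). \tag{13}
$$

Projections that sum to the identity are mutually orthogonal.

If the machine halts, (13) has a solution in matrices, with each new variable equal to the complement of the other two in its set. If it does not halt, (13) has no solution in a tracial ultraproduct of matrix algebras. Indeed, each projective measurement in the ultraproduct lifts to a sequence of projective measurements: lift a self-adjoint element with these spectral projections and round its eigenvalues. Use the lifted measurements and their transposes on maximally entangled states. The resulting strategies have winning probabilities tending to one, a contradiction.

*Step 2: the polytope.* Put $k=2\kappa$ and index coordinates by $y\in\{\pm1,\dots,\pm\kappa\}$. Define

$$
s_y=1+y/k,\qquad b_y=-1/s_y .
$$

The $b_y$ are distinct. The vector $\mathbf s=(s_y)$ has mean one, so $C_0\mathbf s=-\mathbf 1+\mathbf 1=0$. Let $F_*$ be the element of $(F_z)$ associated with $c_z=0$.

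For $\alpha\in V$, let $Y_\alpha=\{y:\alpha\in S_{|y|}\}$. Let $\mathbf w_\alpha\ne0$ have entries $y/k$ on $Y_\alpha$ and zero elsewhere. Let $\Omega_\alpha$ be the projection onto $\mathbf w_\alpha$, and put $\theta_\alpha=\|\mathbf w_\alpha\|^2/\|\mathbf s\|^2$. Finally, let $\Pi_\alpha$ be the projection onto the vectors that are supported on $Y_\alpha$ and orthogonal to $\mathbf 1$. Since $Y_\alpha=-Y_\alpha$, the vector $\mathbf w_\alpha$ lies in this subspace, while $\mathbf s-\mathbf w_\alpha$ is constant on $Y_\alpha$. Hence

$$
\Pi_\alpha\mathbf s=\Omega_\alpha\mathbf s=\mathbf w_\alpha. \tag{14}
$$

Give the first measurement the labels $\{0,\infty\}\sqcup V$. Let $\mathcal C$ be the subset of $\Sigma$ defined by (C1), (C2) and the following equations.

**(C3)** For every $\alpha\in V$, $\tau(P_\alpha Q_y)=0$ when $y\notin Y_\alpha$, and $\tau(P_\alpha F_*)=\theta_\alpha\tau(P_\alpha^2)$.

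**(C4)** $\tau(P_\infty F_*)=0$.

All coefficients are real algebraic numbers computable from the machine.

*Step 3: a triple gives a solution.* Suppose that a triple in a tracial algebra $\mathcal A$ has its Gram matrix in $\mathcal C$. Lemma 5 identifies $\mathcal A$ with $\mathbb C^{k\times k}\otimes\mathcal N$ and gives $F_*=(\mathbf s\mathbf s^T/\|\mathbf s\|^2)\otimes1$.

For $\alpha\in V$, the projection $P_\alpha$ is orthogonal to $P_0$ and, by (C3), to each $Q_y$ with $y\notin Y_\alpha$. Thus $P_\alpha\le\Pi_\alpha\otimes1$. By (14),

$$
\tau(P_\alpha F_*)=\tau\big[P_\alpha(\Pi_\alpha\otimes1)F_*(\Pi_\alpha\otimes1)\big]=\theta_\alpha\,\tau\big[P_\alpha(\Omega_\alpha\otimes1)\big].
$$

The second equation in (C3) now forces $P_\alpha\le\Omega_\alpha\otimes1$. Since $\Omega_\alpha$ has rank one, $P_\alpha=\Omega_\alpha\otimes p_\alpha$ for a projection $p_\alpha\in\mathcal N$.

Apply $P_\infty=1-P_0-\sum_\alpha P_\alpha$ to the column $\mathbf s\otimes1$. By (14), the entry with index $y$ is

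$$
\big[P_\infty(\mathbf s\otimes1)\big]_y=\frac yk\Big(1-\sum_{\alpha\in S_{|y|}}p_\alpha\Big). \tag{15}
$$

It vanishes by (C4), so the projections $I\otimes p_\alpha$ solve (13) in $\mathcal A$. By Lemma 4 and Step 1, $\mathcal C\cap\mathcal K_\infty=\emptyset$ if the machine does not halt.

*Step 4: a solution gives a triple.* If the machine halts, take a matrix solution $(p_\alpha)$ of (13). Define $P_0,Q_y,F_z$ by the formulas in the conclusion of Lemma 5, and set $P_\alpha=\Omega_\alpha\otimes p_\alpha$. Each $P_\alpha$ is orthogonal to $P_0$, because $\mathbf w_\alpha\perp\mathbf 1$.

For distinct $\alpha,\alpha'$, either some $S_i$ contains both and $p_\alpha p_{\alpha'}=0$, or $Y_\alpha\cap Y_{\alpha'}=\emptyset$ and $\Omega_\alpha\Omega_{\alpha'}=0$. Therefore $P_\infty=1-P_0-\sum_\alpha P_\alpha$ is a projection, and we have a sharp triple satisfying (C1)–(C2). Condition (C3) follows from the support of $\mathbf w_\alpha$ and (14), and (C4) follows from (15). Its Gram matrix lies in $\mathcal C$. ∎

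## References

[1] R. Pereira, X. Mestre and D. Gregoratti, "Consistent estimation of a class of distances between covariance matrices," *IEEE Trans. Inf. Theory*, 2024.

[2] V. Arsigny, P. Fillard, X. Pennec and N. Ayache, "Geometric means in a novel vector space structure on symmetric positive-definite matrices," *SIAM J. Matrix Anal. Appl.*, vol. 29, 2007.

[3] S. Sra, "Positive definite matrices and the S-divergence," *Proc. Amer. Math. Soc.*, vol. 144, 2016.

[4] D. Virosztek, "The metric property of the quantum Jensen–Shannon divergence," *Adv. Math.*, vol. 380, 2021.

[5] S. Sra, "Metrics induced by Jensen–Shannon and related divergences on positive definite matrices," arXiv:1911.02643.

[6] T. Zhang, "Metric properties: From S-divergence to quantum Jensen divergence," arXiv:2602.08164.

[7] T. D. Vuong and H. Osaka, "Three-point trace positivity: Schatten norm compression and interpolating metrics," arXiv:2610.11021.

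[8] "Metric characterizations of transport trace divergences," arXiv:2612.10856.

[9] F. Hansen, G. Ji and J. Tomiyama, "Gaps between classes of matrix monotone functions," *Bull. London Math. Soc.*, vol. 36, 2004.

[10] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, "MIP\*=RE," arXiv:2001.04383.

[11] S. J. Harris, "Approximate quantum 3-colorings of graphs and the quantum Max 3-Cut problem," arXiv:2412.19405.

[12] S. Debus and R. Schabert, "Hilbert's 17th problem for symmetric functions: undecidability and a counterexample," arXiv:2611.16690.

[13] T. B. Russell, "Geometry of the set of synchronous quantum correlations," arXiv:1905.06223.

[14] T. Fritz, "Quantum logic is undecidable," *Arch. Math. Logic*, vol. 60, 2021.

[15] K. Dykema, V. I. Paulsen and J. Prakash, "Non-closure of the set of quantum correlations via graphs," *Commun. Math. Phys.*, vol. 365, 2019.

[16] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

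[17] G. H. Golub, "Some modified matrix eigenvalue problems," *SIAM Rev.*, vol. 15, 1973.

[18] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, 1938.

[19] V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov and A. Winter, "Estimating quantum chromatic numbers," *J. Funct. Anal.*, vol. 270, 2016.
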